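# Untargeted Transfer Can Need Far More Surrogates than Targeted Transfer: Worst-Case Lower Bounds for Linear Classifiers with Flat Minima

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zheng et al. bound the risk of a transferred adversarial example (AE) by its flat risk on $K$ surrogate models, a surrogate–target discrepancy, and a sampling term. We ask how far any attack can reduce the sampling term. We consider linear classifiers with $k$ labels in dimension $d$, identical surrogate and target distributions, an $\ell_\infty$ budget $\gamma$, and a Euclidean flatness radius $\tau\gamma\sqrt d$ with fixed $\tau\le 1/8$. Suppose that some AE fools every model throughout a ball of this radius. Targeted attacks then need only $O(1/\tau^2)$ surrogates, for all $k$ and $d$. In contrast, for any fixed $0<\zeta<1$, every untargeted attack needs in the worst case

- $k^{\Omega(1/\log\log k)}$ surrogates when $k\le d$,
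- $\Omega(d^{1-\zeta})$ when $k$ is a large enough quasi-polynomial in $d$, and
- $\Omega(d)$ when $\log k\ge d^\zeta$.

In the last regime, without assuming a perfect AE, the minimax excess over the best flat risk is $\Theta(\min\{1,\sqrt{d/K}\})$ for $K\le d^{\log d}$. The proofs turn locally decodable codes into classifiers.

**Index Terms**—Adversarial transferability, flatness, minimax lower bound, locally decodable code.

## I. Introduction

A transfer-based attack builds an AE on surrogate models and applies it to a model it has not seen. Two common ways to improve it are to use more varied surrogates and to place the AE in a flat region of their loss. Zheng, Wu, Fan, Huang and Wu [1] support both with a transferability bound, from which they derive the attack DRAP.

Their bound contains a sampling term that remains even when surrogates and targets have the same distribution. This term does not involve the number of labels, and [1] treats targeted and untargeted attacks by one analysis. For binary linear classifiers, margin theory shows that a number of surrogates depending only on the relative flatness radius is enough. *Does a flat AE remain easy to find when there are many labels?*

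We show that the answer depends on the attacker's goal. A targeted attack on linear classifiers must enter a random polyhedron, and the perceptron does so efficiently (cf. Theorem 3). An untargeted attack must leave one. We construct polyhedra that one point avoids by a wide margin, while each of them reveals almost nothing about how to avoid the others (cf. Lemma 1). The resulting lower bounds hold for attacks with unlimited computation.

**Contributions**

- We prove that the number of surrogates needed by every untargeted attack grows faster than any power of $\log k$, already for $k\le d$ (cf. Theorem 1).
- With superpolynomially many labels we obtain nearly linear and linear lower bounds in $d$. When $\log k\ge d^\zeta$ we obtain the minimax rate up to constants (cf. Theorem 2 and Corollary 1).
- For $k\le d$ a gap remains between our lower bound and the upper bound $O(k)$. We show that a $k^{o(1)}$ upper bound for every fixed $\tau$ would imply superpolynomial lower bounds for binary linear constant-query locally decodable codes (cf. Proposition 1).

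## II. Related Work

**Transferability bounds** RAP [2] introduced reverse perturbations to find flat AEs. Its analysis in [1] adapts the PAC-Bayes argument for sharpness-aware minimization [3]. Fan et al. [4] argue that flatness alone does not determine transfer. Yao et al. [5] bound the error of ensemble attacks through Rademacher complexity and weight norms. These works do not bound from below the number of surrogates that every attack needs.

**Lower bounds from codes** The closest construction we know is Feldman's [6], which takes a maximum of linear functions indexed by codewords. It shows that empirical risk minimization can need $\Omega(d)$ samples in stochastic convex optimization; see also Burla and Livni [7]. Feldman's functions have exponentially many linear pieces, so the bound is logarithmic in the number of pieces, which here is the number of labels. It also concerns empirical minimizers rather than all algorithms. We use pieces indexed by short restrictions of codewords. Gottlieb et al. [8] study the dual problem, in which the polyhedron is learned and the points are sampled.

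**Local decoding** Decoding a polynomial along lines goes back to Beaver and Feigenbaum [9], and the description by disjoint recovery sets to Katz and Trevisan [10]. Locally decodable codes were linked to Banach space geometry and to failures of concentration in [11], [12]. Our second code is related to the use of derivatives [13] and of high download rate [14] in private information retrieval.

## III. Preliminaries

### A. Attacks on Linear Classifiers

Move the benign image to the origin and rescale so that $\gamma=1$. The feasible AEs form the cube $\mathcal X=[-1,1]^d$, and the flatness radius is $\rho=\tau\sqrt d$. Logarithms are natural unless a base is shown.

A linear classifier $w$ assigns an affine score to each of $k\ge2$ labels. The loss $\ell(x,w)\in\{0,1\}$ indicates that the attack fails.

- An **untargeted** attack fails on the *correct region* $C_w$, where the true label has a highest score.
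- A **targeted** attack succeeds where a prescribed label has the unique highest score.

Every polyhedron defined by at most $k-1$ inequalities $\langle\nu_j,x\rangle\le h_j$ is a correct region. Give the true label score $0$ and the others scores $\langle\nu_j,x\rangle-h_j$, repeating an inequality if labels remain.

### B. The Flatness Bound

For a model distribution $P$, define the risk and the flat risk by
$$R_P(x)=\mathbb E_{w\sim P}\,\ell(x,w),\qquad R^\rho_P(x)=\mathbb E_{w\sim P}\max_{\|\epsilon\|_2\le\rho}\ell(x+\epsilon,w).$$
Write $\hat R$ and $\hat R^\rho$ for their empirical versions on $K$ independent surrogates. Theorem 3 of [1] states that, with probability $1-p$,
$$R_P(x)\le\max_{\|\epsilon\|_2\le\rho}\hat R(x+\epsilon)+\varepsilon_{\rm PAC},\tag{1}$$
where
$$\varepsilon_{\rm PAC}^2=\frac{\frac d2\log\Big(1+\frac{\gamma^2}{\rho^2}\big(1+\sqrt{\log K/d}\big)^2\Big)+O(\log(dK/p))}{2(K-1)}.$$
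The last step of its proof bounds the Euclidean norm of the perturbation by $\gamma$, whereas the $\ell_\infty$ budget gives $\gamma\sqrt d$. With that correction, $\varepsilon_{\rm PAC}$ has order $\sqrt{d/K}$ for fixed $\tau,p$ and $2\le K\le d^{\log d}$.

We draw targets from $P$ too, so the adversarial model discrepancy of [1] is zero throughout.

## IV. Limits on Adversarial Transferability

This section states and interprets the results. Proofs are in Appendix A.

### A. Formalizing the Best Possible Attack

An *attack* is any randomized map from $K$ independent surrogates, with all their weights, to a point $\hat x\in\mathcal X$. Its *success rate* is $1-\mathbb ER_P(\hat x)$.

**Definition 1 (Flat-attackable distribution).** $P$ is flat-attackable if $R_P^\rho(x^*)=0$ for some $x^*\in\mathcal X$.

**Definition 2 (Minimax excess risk).** With $P$ ranging over all distributions on linear classifiers with $k$ labels,
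$$\mathcal E(K)=\inf_{\text{attacks}}\ \sup_P\Big\{\mathbb ER_P(\hat x)-\inf_{x\in\mathcal X}R_P^\rho(x)\Big\}.$$

Suppose that an inequality of the form (1) holds for every $P$, simultaneously for all $x$, with a remainder of expectation at most $e$. Minimizing its right side gives $\mathcal E(K)\le e$. A lower bound on $\mathcal E$ therefore limits every such inequality.

The flat risk gives each model its own reverse perturbation, as DRAP does. Sharing the perturbation, or restricting it to $\ell_\infty$ radius $\tau$, can only lower this benchmark. Our lower bounds thus cover those variants. The experiments in [1] use an $\ell_\infty$ radius of $1/8$ of the budget in their main untargeted setting.

### B. Lower Bounds for Untargeted Attacks

**Theorem 1 (Dependence on the labels).** *There are absolute constants $c,\kappa_0>0$ with the following property. Let $0<\tau\le1/8$ and $\kappa=\min\{k,\tau^2d\}\ge\kappa_0$. For every untargeted attack there is a flat-attackable distribution on which its success rate is at most*
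$$\frac{\tau^2K}{\kappa^{c/\log\log\kappa}}+\kappa^{-1/14}.$$

With more labels, the lower bound reaches the input dimension.

**Theorem 2 (Dependence on the dimension).** *Fix $0<\tau\le1/8$ and $\zeta,\beta\in(0,1)$. There is $c>0$ such that the following holds for all large $d$. Suppose that either*

*(a) $\log k\ge(\log d)^{4+2/\zeta}$ and $N=d^{1-\zeta}$, or*

*(b) $\log k\ge d^\zeta$ and $N=cd$.*

*Then every untargeted attack has success rate at most $K/N+\beta$ on some flat-attackable distribution. Moreover, for untargeted attacks and $K\le d^{\log d}$,*
$$\mathcal E(K)\ge\tfrac1{24}\min\{1,\sqrt{N/K}\}.$$

The classifiers in both theorems are robust: their correct regions contain all perturbations using at most $3/4$ of the budget.

Choosing diverse surrogates does not avoid the bounds on the success rate. Each hard flat-attackable distribution is a uniform mixture of components. These bounds still hold if the attacker adaptively selects $K$ components and receives every model in them.

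### C. Upper Bounds

The next theorem uses standard tools and serves as the comparison.

**Theorem 3 (Attainable rates).** *Let $0<\tau<1$.*

*(i) For untargeted attacks,*
$$\mathcal E(K)\le\min\Big\{\sqrt{\frac{d\log\lceil1/\tau\rceil}{2K}},\ \sqrt{\frac{8k}{\tau^2K}}\Big\}.$$

*(ii) Some targeted attack has success rate at least $1-1/(\tau^2K)$ on every flat-attackable distribution. For targeted attacks in general,*
$$\mathcal E(K)\le\frac1{\tau^2K}+\sqrt{\frac{\log(K+1)}{2\tau^2K}}.$$

Theorems 2(b) and 3(i), together with $\mathcal E\le1$, give the exact order.

**Corollary 1.** *Fix $0<\tau\le1/8$ and $\zeta\in(0,1)$. If $d$ is large, $\log k\ge d^\zeta$ and $K\le d^{\log d}$, then untargeted attacks have $\mathcal E(K)=\Theta(\min\{1,\sqrt{d/K}\})$.*

### D. Comparison with the Flatness Bound

**Table I.** Surrogates required for success rate $1/2$ on every flat-attackable distribution, at fixed $\tau\le1/8$.

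| Goal | Labels | Necessary | Sufficient |
|---|---|---|---|
| Targeted | any $k$ | – | $O(1)$ |
| Untargeted | $k\le d$ | $k^{\Omega(1/\log\log k)}$ | $O(k)$ |
| Untargeted | $\log k\ge(\log d)^{4+2/\zeta}$ | $\Omega(d^{1-\zeta})$ | $O(d)$ |
| Untargeted | $\log k\ge d^\zeta$ | $\Omega(d)$ | $O(d)$ |

A targeted success is also an untargeted success, but the table is consistent. The untargeted premise is weaker, because the wrong label may vary with the model and the reverse perturbation.

By Corollary 1, the corrected rate in (1) is optimal up to a constant in that regime, whatever attack is used. For targeted attacks on the same model class, the dimension can be removed.

The correction to (1) is necessary. Take $\tau=1/8$, $k=d$ and $K=\lceil\log^2d\rceil$. The printed $\varepsilon_{\rm PAC}$ then tends to zero for fixed $p$. If the printed bound held simultaneously for all $x$, as its use on an optimized AE requires, a minimizer would have success rate at least $1-p-o(1)$ on every flat-attackable distribution. Theorem 1 gives $o(1)$.

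The gap in the second row of Table I is tied to a coding question.

**Proposition 1.** *Suppose that, for every fixed $\tau>0$, some untargeted attack attains success rate $0.9$ on all flat-attackable distributions with $k^{o(1)}$ surrogates, uniformly in $d$. Fix $q$ and $\mu>0$. Consider binary codes with $n$ message bits and length $D$ in which every message bit is determined by each of at least $\mu D$ disjoint sets of at most $q$ coordinates. Then $D=n^{\omega(1)}$.*

Binary linear $q$-query locally decodable codes have this form [10]. To our knowledge, a superpolynomial lower bound for them is open for every $q\ge3$.

## V. Construction

### A. From a Code to Classifiers

**Definition 3 (Line code).** A line code maps messages $S\in[A]^n$ to words $x_S\in\{\pm1\}^D$. Each $i\in[n]$ has $G$ disjoint sets $L_{i,g}\subseteq[D]$ of size $q$, called *lines* and indexed by $g\in\mathbb Z_G$. Whenever $S_i\ne T_i$, the words $x_S$ and $x_T$ differ on at least a fraction $\delta$ of every line of $i$. We write $\Pi$ for an upper bound on the number of restrictions of codewords to one line.

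Three operations preserve $A,G,\Pi$ and $\delta$:

- Repeating every coordinate multiplies $D$ and $q$ by the same factor.
- Concatenating copies with independent messages multiplies $D$ and $n$ by the same factor.
- Appending constant coordinates changes only $D$.

Take a line code of length $d$ and an integer $r\ge1$, and put $\theta=1-3\delta/4$. Let $H_{i,a,g}$ be the set of restrictions to $L_{i,g}$ of codewords with $S_i=a$. A model from the component $P_{i,a}$ is drawn by choosing independent uniform offsets $o_1,\dots,o_r\in\mathbb Z_G$. Its correct region is defined by
$$\frac1{rq}\sum_{l=1}^r\big\langle x|_{L_{i,g+o_l}},h_l\big\rangle\le\theta\quad\text{for all }g\in\mathbb Z_G\text{ and all }h_l\in H_{i,a,g+o_l}.\tag{2}$$
These are at most $G\Pi^r$ inequalities. The model is fooled exactly when some bundle of $r$ lines looks like evidence for $S_i=a$.

Let $u_{i,a}(x)=1-R_{P_{i,a}}(x)$ be the untargeted success probability on this component.

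**Lemma 1 (Hard components).** *Suppose $k>G\Pi^r$.*

1. *Every correct region contains $[-\theta,\theta]^d$.*
2. *The point $x_S$ is at Euclidean distance at least $\frac{3\delta}4\sqrt{Gq}$ from the correct region of every model of $P_{i,S_i}$.*
3. *For all $x\in\mathcal X$ and $i\in[n]$, we have $\sum_au_{i,a}(x)\le1+AGe^{-r\delta^2/32}$. If $r=1$, this sum is also at most $G$.*

### B. Two Line Codes

An attacker who does not know $S_i$ can try a different guess on each line. Part 3 of Lemma 1 offers two ways to defeat this. The first uses large random bundles, which suffices for Reed–Muller codes.

**Lemma 2 (High rate).** *Let $b\ge64$ be a power of two, and let $m\ge2$ and $1\le\alpha\le\log_2b$ be integers. There is a line code with*
$$A=2^\alpha,\quad D=50b^m\log_2b,\quad Gq\ge\tfrac34D,\quad \Pi\le b^b,\quad\delta=\tfrac13,\quad n\ge\frac D{100\alpha(8m)^m}.$$

Bundles cost too many labels for Theorem 1. The second way takes $r=1$ and makes $A$ much larger than $G$. Each line must then carry a long message symbol while having few possible restrictions. We achieve this with interpolating polynomials that are constant to high order at every message point.

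**Lemma 3 (Large symbols).** *Let $m\ge1$, and let $b$ be the least power of two exceeding $72m$. There is a line code with*
$$A=b^{2m},\quad G=b^m,\quad D=Gq\le b^{13m},\quad\Pi\le b^{12m},\quad\delta=\tfrac13,\quad n\ge e^{m/8}.$$

## VI. Conclusion

The existence of a flat AE that fools every model does not imply that few surrogates suffice to find a transferable one. This is so even for robust linear classifiers with no surrogate–target shift. In this class, and under Euclidean flatness, the obstruction affects only untargeted attacks.

The results are asymptotic and worst-case, and give no numerical estimate for trained networks. Theorem 2 needs superpolynomially many labels. We leave open whether $k^{\Omega(1)}$ surrogates are necessary when $k\le d$.

## Appendix A: Proofs

### A. Technical Lemmas

**Proof of Lemma 1.** Each linear form in (2) has $\ell_1$ norm at most $1$, which gives part 1.

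For part 2, let $z$ satisfy (2) with $a=S_i$. Choose every $h_l$ to be the restriction of $x_S$, and average over $g$. Every line receives the same weight. Hence, on the union $L$ of the lines of $i$,
$$\langle z|_L,x_S|_L\rangle\le\theta Gq,\qquad\text{so}\qquad\langle(x_S-z)|_L,x_S|_L\rangle\ge(1-\theta)Gq.$$
Cauchy–Schwarz gives $\|x_S-z\|_2\ge(1-\theta)\sqrt{Gq}$.

For part 3, fix $x\in\mathcal X$ and $i$, and put
$$F_a(g)=\frac1q\max_{h\in H_{i,a,g}}\langle x|_{L_{i,g}},h\rangle\in[-1,1].$$
The model is fooled exactly when $\frac1r\sum_lF_a(g+o_l)>\theta$ for some $g$. If $a\ne a'$, any $h\in H_{i,a,g}$ and $h'\in H_{i,a',g}$ satisfy $\|h+h'\|_1\le2(1-\delta)q$. Since $\|x\|_\infty\le1$,
$$F_a(g)+F_{a'}(g)\le2(1-\delta).\tag{3}$$

So the mean of $F_a$ over $\mathbb Z_G$ exceeds $1-\delta$ for at most one $a$. Consider any other $a$. For fixed $g$, the indices $g+o_l$ are independent and uniform, and $\theta$ exceeds the mean by at least $\delta/4$. Hoeffding's inequality and a union bound over $g$ give $u_{i,a}(x)\le Ge^{-r\delta^2/32}$.

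If $r=1$, then (3) shows that each $g$ has $F_a(g)>\theta$ for at most one $a$. Thus at most $G$ values of $a$ have $u_{i,a}(x)>0$. ∎

Both codes use the Gilbert–Varshamov argument. For $0<\sigma<1/2$, Hoeffding's inequality shows that a Hamming ball of radius $(\frac12-\sigma)M$ occupies at most a fraction $e^{-2\sigma^2M}$ of the binary $M$-cube. Greedy selection therefore gives at least $e^{2\sigma^2M}$ words at pairwise distance at least $(\frac12-\sigma)M$. Taking $\sigma=1/10$ gives an encoding
$$\iota:\mathbb F_b\to\{\pm1\}^{50\log_2b}$$
of relative distance at least $2/5$.

**Proof of Lemma 2.** Let $t=\lfloor(b-1)/6\rfloor\ge b/8$. Since $t<b$, the polynomials of total degree at most $t$ form a space of functions on $\mathbb F_b^m$ of dimension $\binom{m+t}m\ge(t/m)^m$. Choose that many points at which their values can be prescribed freely.

Store $\lfloor\log_2b/\alpha\rfloor$ message symbols in the value at each point, setting unused bits to zero. Then $n\ge(b/8m)^m\log_2b/(2\alpha)$, as claimed. The codeword lists all values of the resulting polynomial, each encoded by $\iota$.

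If symbol $i$ is stored at $z$, its lines are the affine lines through $z$ with $z$ removed. They are disjoint and cover a fraction $1-b^{-m}\ge3/4$ of the coordinates. A restriction to a line is a univariate polynomial of degree at most $t$, so $\Pi\le b^{t+1}\le b^b$.

If $S_i\ne T_i$, the two restrictions differ at $z$. They therefore agree on at most $t\le(b-1)/6$ of the other points. After applying $\iota$, their relative distance is at least $\frac56\cdot\frac25=\frac13$. ∎

**Proof of Lemma 3.** Taking $\sigma=1/4$ above, choose $n\ge e^{m/8}$ points $z_1,\dots,z_n\in\{0,1\}^m\subseteq\mathbb F_b^m$ at pairwise distance at least $m/4$. Put
$$M_i(X)=\prod_{l:\,z_{i,l}=1}X_l\prod_{l:\,z_{i,l}=0}(1-X_l).$$
Since $M_i(z_i)=1$, the inverse $M_i^{-8}$ is a formal power series in $X-z_i$. Let $N_i$ be its truncation to total degree below $2m$, and set $E_i=M_i^8N_i$. This polynomial has degree below $10m$ and two further properties.

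- In powers of $X-z_i$, every term of $E_i-1$ has degree at least $2m$.
- For $j\ne i$, in powers of $X-z_j$, every term of $E_i$ has degree at least $2m$. Indeed, at least $m/4$ linear factors of $M_i$ vanish at $z_j$.

Identify $[A]$ with the polynomials over $\mathbb F_b$ of degree below $2m$ in a variable $U$. For a message $S$ define
$$Q_S(U,X)=\sum_{j=1}^nS_j(U)E_j(X).$$
For every $v\in\mathbb F_b^m$, the polynomial $Q_S(U,z_i+Uv)$ has degree below $12m$. The two properties give
$$Q_S(U,z_i+Uv)\equiv S_i(U)\pmod{U^{2m}}.\tag{4}$$

The codeword lists $\iota(Q_S(u,y))$ for all $u\ne0$ and $y\in\mathbb F_b^m$. Its length is $D=50(b-1)b^m\log_2b\le b^{13m}$. The lines of $i$ are
$$\{(u,z_i+uv):u\ne0\},\qquad v\in\mathbb F_b^m.$$
They partition the coordinates, so $G=b^m$ and $Gq=D$. The degree bound gives $\Pi\le b^{12m}$.

If $S_i\ne T_i$, then by (4) the two polynomials on each line are distinct. They agree at fewer than $12m\le(b-1)/6$ points, which gives $\delta=1/3$ as before. ∎

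**Lemma 4 (Hidden message).** *In Lemma 1, suppose that $A\ge2$, that $\frac{3\delta}4\sqrt{Gq}>\rho$, and that $\sum_au_{i,a}(x)\le B$ for all $i$ and $x\in\mathcal X$.*

*(i) Every untargeted attack has success rate at most $K/n+B/A$ on some flat-attackable distribution.*

*(ii) If $B\le1+\eta$, then $\mathcal E(K)\ge\frac1{12}\min\{1,\sqrt{n/K}\}-\eta/2$.*

*Proof.* (i) The mixture $P_S=\frac1n\sum_iP_{i,S_i}$ is flat-attackable, with witness $x_S$. Draw $S$ uniformly, and let the attacker adaptively learn $S_i$ at $K$ indices. This reveals those components completely and allows it to simulate $K$ independent surrogates.

Conditionally on its observations and randomness, each remaining $S_i$ is uniform. Its expected success on such a component is $\frac1A\sum_au_{i,a}(\hat x)\le B/A$. The revealed components have total weight at most $K/n$. The bound thus holds on average over $S$, and hence for some $S$.

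(ii) We use Assouad's method. Let $\lambda=\frac13\min\{1,\sqrt{n/K}\}$ and draw $S$ uniformly from $\{1,2\}^n$. Write $\bar S_i=3-S_i$, and take
$$P=\frac1n\sum_i\Big(\frac{1+\lambda}2P_{i,S_i}+\frac{1-\lambda}2P_{i,\bar S_i}\Big).$$
Then $R_P^\rho(x_S)\le(1-\lambda)/2$, whereas
$$1-R_P(\hat x)\le\frac{1+\eta}2+\frac\lambda{2n}\sum_i\big(u_{i,S_i}(\hat x)-u_{i,\bar S_i}(\hat x)\big).\tag{5}$$

Fix $i$ and condition on the other symbols. Even if each surrogate comes with its component index and offsets, the two possible laws of the sample have Kullback–Leibler divergence at most
$$\frac Kn\,\lambda\log\frac{1+\lambda}{1-\lambda}\le\frac{3\lambda^2K}n\le\frac13.$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

The expectation of the $i$-th summand in (5) is half the difference between the expectations of $u_{i,1}(\hat x)-u_{i,2}(\hat x)\in[-1,1]$ under these laws. It is therefore at most $1/2$. On average over $S$, we get $\mathbb ER_P(\hat x)\ge\frac12-\frac\eta2-\frac\lambda4$, so the excess is at least $\frac\lambda4-\frac\eta2$. ∎

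### B. Proof of Theorem 1

Take the largest $m$ for which Lemma 3 has $b^{13m}<\kappa$. Since $72m<b\le144m$, we have $m=\Theta(\log\kappa/\log\log\kappa)$. Maximality also gives $\kappa\le(2b)^{13(m+1)}\le b^{14m}$ for large $\kappa$.

Concatenate $s=\lfloor1/(64\tau^2)\rfloor\ge1/(128\tau^2)$ copies of this code. As $D<\tau^2d$, we have $sD\le d$. Repeat every coordinate $\lfloor d/(sD)\rfloor\ge d/(2sD)$ times and pad to length $d$.

The lines of each symbol now cover at least $d/(2s)\ge32\tau^2d$ coordinates. The distance in Lemma 1 is thus at least $\frac14\sqrt{32\tau^2d}>\rho$.

Apply Lemma 1 with $r=1$, which is allowed because $G\Pi\le b^{13m}<k$. Lemma 4(i) with $B=G$ bounds the success rate by
$$128\tau^2Ke^{-m/8}+b^{-m}.$$
This is at most the stated bound for suitable $c$ and $\kappa_0$. ∎

### C. Proof of Theorem 2

Fix an integer $\alpha$ with $2^\alpha\ge2/\beta$. Set
$$m=\Big\lceil\frac{\zeta\log d}{2\log\log d}\Big\rceil\ \text{ in case (a)},\qquad m=\lceil2/\zeta\rceil\ \text{ in case (b)}.$$
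Let $b$ be the largest power of two with $D=50b^m\log_2b\le d$. Since $m=o(\log d)$, we have $b\to\infty$, so Lemma 2 applies for large $d$. Maximality gives $D\ge d/2^{m+1}$, and hence
$$n\ge\frac d{200\alpha(16m)^m}.$$
In case (b), this is $cd$ for a constant $c>0$. In case (a), $(16m)^m\le(\log d)^m\le d^{\zeta/2}\log d$ for large $d$, so $n\ge d^{1-\zeta}$.

Repeat every coordinate $\lfloor d/D\rfloor$ times and pad to length $d$. The lines of a symbol cover at least $3d/8$ coordinates. The distance in Lemma 1 is at least $\frac14\sqrt{3d/8}>\sqrt d/8\ge\rho$.

Put $\eta=d^{-\log d}$ and $r=\lceil288\log(AG/\eta)\rceil=O(\log^2d)$. Then
$$\log(G\Pi^r)=O(\log d+rb\log b)=O(d^{1/m}\log^3d).$$
Here $d^{1/m}\le(\log d)^{2/\zeta}$ in case (a), and $d^{1/m}\le d^{\zeta/2}$ in case (b). In both cases $k>G\Pi^r$ for large $d$, and Lemma 1 gives $B=1+\eta$.

Lemma 4(i) gives the first claim, since $B/A\le\beta$ and $n\ge N$. If $K\le1/\eta$ and $d$ is large, then $\min\{1,\sqrt{N/K}\}\ge\sqrt\eta\ge12\eta$. Lemma 4(ii) gives the second claim. ∎

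### D. Proof of Theorem 3

Fix any comparison point $x^*\in\mathcal X$.

**(i)** Split $[-1,1]$ into $\lceil1/\tau\rceil$ equal intervals, and minimize $\hat R$ over the product grid of their midpoints. Some grid point $x'$ is within Euclidean distance $\rho$ of $x^*$, so $R_P(x')\le R^\rho_P(x^*)$. By Hoeffding's lemma, the expected maximum of $R_P-\hat R$ over $M$ points is at most $\sqrt{\log M/(2K)}$. This gives the first bound.

For the second bound, minimize $\hat R^\rho$. Define
$$\psi_w(x)=\max\{0,1-\operatorname{dist}(x,C_w)/\rho\},$$
with $\psi_w=0$ if $C_w$ is empty. It lies between the loss at $x$ and the largest loss on the $\rho$-ball around $x$. It is also a $(1/\rho)$-Lipschitz function of the coordinates $\langle e_{w,l},x\rangle$, where the fewer than $k$ vectors $e_{w,l}$ are an orthonormal basis for the span of the normals of $C_w$.

Maurer's inequality [15] states that, for $L$-Lipschitz functions $\phi_j$ on Euclidean space and independent uniform signs $\sigma$,
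$$\mathbb E\sup_f\sum_j\sigma_j\phi_j(f(w_j))\le\sqrt2L\,\mathbb E\sup_f\sum_{j,l}\sigma_{jl}f_l(w_j).$$
Together with symmetrization and $\|x\|_2\le\sqrt d$, it yields
$$\mathbb E\sup_{x\in\mathcal X}\big(R_P(x)-\hat R^\rho(x)\big)\le\frac{2\sqrt{2d}}{\rho K}\,\mathbb E\Big\|\sum_{j,l}\sigma_{jl}e_{w_j,l}\Big\|_2\le\sqrt{\frac{8k}{\tau^2K}}.$$
Since $\mathbb E\hat R^\rho(\hat x)\le R_P^\rho(x^*)$, the second bound follows.

**(ii)** We use the perceptron argument [16]. The success region of a model is an intersection of open halfspaces $\langle\nu,x\rangle<h$ with $\|\nu\|_2=1$. To *update* $x$ with a model, take the first violated inequality and replace $x$ by the Euclidean projection of $x-\rho\nu$ onto $\mathcal X$. Do nothing if $x$ succeeds or the region is empty.

Suppose that $x$ fails and the region contains the $\rho$-ball around $x^*$. Then $\langle\nu,x-x^*\rangle\ge\rho$, so the update decreases $\|x-x^*\|_2^2$ by at least $\rho^2$. Starting from $0$, a sequence of such updates has length at most $T=\lfloor1/\tau^2\rfloor$.

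If $P$ is flat-attackable, let $x^*$ be a witness. Update once with each surrogate in turn, and output the point held just before a uniformly chosen step. Each surrogate is independent of the point it tests. The expected risk is therefore the expected number of failures divided by $K$, which is at most $T/K$.

For general $P$ we use sample compression [17]. Each sequence of at most $T$ sample indices defines a candidate by updating from $0$. There are at most $(K+1)^T$ sequences, and we output a candidate minimizing $\hat R$. By the update bound, some candidate succeeds on every surrogate whose success region contains the $\rho$-ball around $x^*$. Thus $\hat R(\hat x)\le\hat R^\rho(x^*)$.

For a fixed index sequence, the candidate is independent of the unused surrogates. Conditionally on the used ones, $K(R_P-\hat R)$ at that candidate is at most $T$ plus a sum of at most $K$ independent centered variables, each with range of length at most $1$. Hoeffding's lemma bounds the expected maximum of these sums by $\sqrt{KT\log(K+1)/2}$. Dividing by $K$ completes the proof. ∎

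### E. Proof of Proposition 1

Append $qD$ constant coordinates, and use them to pad $G=\lceil\mu D\rceil$ disjoint recovery sets of each bit to size exactly $q$. This gives a line code of length $d=(q+1)D$ with $A=2$, $\delta=1/q$ and $\Pi\le2^q$. The distance in Lemma 1 exceeds $\tau\sqrt d$ for a constant $\tau>0$ depending only on $q$ and $\mu$.

Take $r=\lceil32q^2\log(10G)\rceil$ and $k=G2^{qr}+1=D^{O(1)}$. Lemma 1 gives $B\le1.2$. By Lemma 4(i), success rate $0.9$ requires $K\ge0.3n$. The hypothesis then gives $n\le k^{o(1)}=D^{o(1)}$. ∎
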